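# Asymptotically Optimal Sequential Multiple Testing When Only Decisions Are Shared

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple null is tested against a simple alternative in each of a fixed number of independent data streams, under familywise error constraints of both types and arbitrary prior information on the set of signals. The tester of each stream sees its own data and the final decisions already announced by the others, but none of their data. The minimum expected decision time is evaluated to first order, in every stream and under every configuration, as the two error rates go to zero with logarithms in a fixed ratio. The assumptions are a law of large numbers and the existence of non-trivial Hoeffding exponents, and they hold for i.i.d. observations with finite information numbers. The Hoeffding exponents measure the evidence carried by the silence of an undecided stream.

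When the ratio is one, a single explicit procedure attains all these minima simultaneously. If, in addition, each stream has the same information number under both hypotheses, the sum of information numbers that governs pooled data is replaced by their maximum. For every other ratio there are Gaussian problems in which simultaneous optimality is impossible. Finally, for identical i.i.d. streams with a common state and unequal information numbers, letting each tester apply Wald's thresholds to everything it has seen is shown to be suboptimal at ratio one.

## 1. Introduction

When several sensors or channels are monitored in real time, each of them poses its own testing problem. These problems are often linked by prior information, such as bounds on the number of *signals*, that is, of streams in which the alternative is true. Song and Fellouris (2017) showed how such bounds shorten a procedure that makes all its decisions at a common time.

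Xing and Fellouris (2023), cited below as XF, let each decision be made at its own time and compared two setups. In the *decentralized* one, each decision uses only the data of its own stream. In the other, which we call *centralized*, it may use the data of all streams. For identical Gaussian streams and a known number of signals, the best centralized procedure is asymptotically twice as fast. Later work treats second-order terms (Liu and Song, 2026), several hypotheses per stream (Xing, 2026) and active sampling (Xing and Fellouris, 2026), in each case allowing the collected data to be pooled.

Asynchronous decisions make an intermediate setup possible. A decision is usually followed by a visible action, as when a radio starts to transmit on a channel that it has found to be free. A tester with no access to the other streams may therefore still see which of them have been decided, when, and how. We ask: *how much of the centralized advantage can be recovered from the decisions alone?*

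The difficulty is not that the messages are short. In binary sequential testing, one-bit messages to a fusion center suffice for first-order optimality (Mei, 2008). Here, however, the only message of a stream is its decision, which must itself be reliable. One might conclude that the first stream to decide has to do so unaided. This is false in general, because the silence of the other streams is also evidence.

In this paper we

1. evaluate the optimal expected decision time to first order, for simple hypotheses, a fixed number of streams and any prior information, when the two log error rates are asymptotically proportional (Theorem 6.1);
2. give one procedure that attains it in all streams and under all configurations when they are asymptotically equal (Theorem 5.1), and show that for any other ratio such a procedure need not exist (Theorem 6.2);
3. show that the natural likelihood-ratio procedure is not optimal for identical asymmetric streams with a common state, where it can lose a factor of nearly two (Theorem 5.2).

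The closest earlier work concerns agents who all test the *same* hypothesis. Nayyar and Teneketzis (2015) studied our information structure in a finite-horizon Bayesian formulation. They proved that optimal rules are described by four thresholds, which they did not determine. Karamched et al. (2020) studied agents who stop when their log-likelihood ratio reaches a fixed threshold. They showed that silence can be informative in asymmetric problems and is uninformative in symmetric ones; see also Bate, Pilgrim and Mann (2026). For actions that can be revised in every period, Harel et al. (2021) and Huang, Strack and Tamuz (2024) bounded the equilibrium learning rate independently of the number of agents. Brandl (2025) obtained such a bound for arbitrary strategies and showed that it is approached as the number of agents grows.

Our lower bound shares with the arguments of Harel et al. and Brandl the idea of following one public history and estimating its probability under the wrong hypothesis. It concerns irrevocable decisions on distinct hypotheses, and it is sharp for every fixed number of streams. To our knowledge, the first-order optimum was not known even for two streams with a common state.

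Section 2 formulates the problem. Sections 3 and 4 present and analyze the proposed procedure. Section 5 contains the optimality theory, Section 6 extends it to unbalanced error rates, and Section 7 concludes. The proofs are in Appendices A–E.

Throughout, $[n]=\{1,\dots,n\}$, $\triangle$ is symmetric difference, and $\vee,\wedge$ are maximum and minimum. We write $x\sim y$ for $x/y\to1$ and $x\lesssim y$ for $\limsup x/y\le1$. We use $\min\emptyset=\infty$ and $\infty\cdot0=0$.

## 2. Problem formulation

There are $K\ge2$ independent streams $X_k=\{X_k(n),n\ge1\}$, with natural filtrations $\{\mathcal F_k(n)\}$. The law of $X_k$ is $\mathrm P_k^1$ if stream $k$ is a signal and $\mathrm P_k^0$ if it is a noise. For $A\subseteq[K]$ let $A_k=\mathbf 1\{k\in A\}$ and $\mathrm P_A=\bigotimes_k\mathrm P_k^{A_k}$.

The set of signals is known to lie in a class $\Pi$ of subsets of $[K]$. We assume that each $k$ belongs to some, but not all, members of $\Pi$. The class studied by XF is
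$$\Pi_{l,u}=\{A:l\le|A|\le u\},\qquad 0\le l\le u\le K,\quad u>0,\quad l<K.$$

A *procedure* specifies, for each $k$, a stopping time $T_k$ of the joint filtration and a decision $D_k\in\{0,1\}$ determined by time $T_k$. It belongs to $\Delta(\alpha,\beta,\Pi)$ if, for every $A\in\Pi$, all $T_k$ are $\mathrm P_A$-a.s. finite and
$$\mathrm P_A(\exists j\notin A:D_j=1)\le\alpha,\qquad \mathrm P_A(\exists i\in A:D_i=0)\le\beta .$$

We say that stream $k$ *announces* $D_k$ at time $T_k$ and is *silent* before then. The *record* at time $n\ge0$ is $W(n)=(W_1(n),\dots,W_K(n))$, where $W_k(n)=(T_k,D_k)$ if $T_k\le n$ and $W_k(n)=*$ otherwise. A procedure is *decision-sharing* if there are measurable maps $\phi_{k,n}$ with values in $\{0,1,*\}$ such that $T_k$ is the first $n$ with
$$\phi_{k,n}\big(X_k(1),\dots,X_k(n),\,W(n-1)\big)\ne *,$$
and $D_k$ is the value taken at that time. Such a procedure never uses observations from a stream that has been decided.

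Let $\mathcal L_{k,A}$, $\mathcal L^\circ_{k,A}$ and $\mathcal L'_{k,A}$ be the infima of $\mathrm E_A[T_k]$ over all, over decision-sharing, and over decentralized procedures in $\Delta(\alpha,\beta,\Pi)$. Then $\mathcal L_{k,A}\le\mathcal L^\circ_{k,A}\le\mathcal L'_{k,A}$. Our goal is to evaluate $\mathcal L^\circ_{k,A}$ when $K$, $\Pi$ and the laws are fixed and
$$\alpha,\beta\to0,\qquad|\log\alpha|\sim r|\log\beta|\quad\text{for some }r\in(0,\infty).\tag{2.1}$$
We set $L=|\log\beta|$, $(\gamma_0,\gamma_1)=(\beta,\alpha)$ and $(c_0,c_1)=(1,r)$. Every procedure in $\Delta(\alpha,\beta,\Pi)$ satisfies
$$\mathrm P_C(D_k=d)\le\gamma_d=e^{-c_dL+o(L)}\qquad\text{whenever }C\in\Pi,\ C_k\ne d.\tag{2.2}$$

### 2.1. Distributional assumptions

We assume that $\mathrm P_k^0$ and $\mathrm P_k^1$ are equivalent on each $\mathcal F_k(n)$. For $d\in\{0,1\}$, let $\lambda_k^d(n)$ be the log-likelihood ratio of $\mathrm P_k^d$ against $\mathrm P_k^{1-d}$ on $\mathcal F_k(n)$. We also measure the evidence for $d$ by a fixed-sample p-value:
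$$Z_k^d(n)=-\log\pi_{k,n}^d\big(\lambda_k^d(n)\big),\qquad \pi_{k,n}^d(x)=\mathrm P_k^{1-d}\big(\lambda_k^d(n)\ge x\big),$$
with $Z_k^d(0)=0$. For $z>0$ let
$$h_k^d(n,z)=-\log \mathrm P_k^{1-d}\big(Z_k^{1-d}(n)<z\big).\tag{2.3}$$
This is the evidence for $d$ in the fact that a test of level $e^{-z}$ has failed to establish $1-d$. It is non-negative and non-increasing in $z$.

The following conditions are assumed throughout, for all $k$ and $d$.

**(A1)** $\lambda_k^d(n)/n\to I_k^d\in(0,\infty)$ in $\mathrm P_k^d$-probability.

**(A2)** $H_k^d(\rho)=\lim_n h_k^d(n,\rho n)/n$ exists for every $\rho>0$ and is positive for some $\rho>0$.

Neither condition requires independence over time. Lemma A.1 shows that
$$H_k^d\text{ is non-increasing},\qquad 0\le H_k^d\le I_k^d,\qquad H_k^d(\rho)=0\ \text{ for }\rho>I_k^{1-d}.\tag{2.4}$$

**Remark 2.1.** By an *i.i.d. stream* we mean one with i.i.d. observations whose densities $f^0,f^1$ have Kullback–Leibler divergences $I^d=\mathrm{KL}(f^d\|f^{1-d})\in(0,\infty)$. Then (A1) holds. Hoeffding's theorem (Hoeffding, 1965; Polyanskiy and Wu, 2025, Chapter 16) states that the smallest type-II error of a test of $f^d$ against $f^{1-d}$, with $n$ observations and level $e^{-\rho n}$, has exponent
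$$H^d(\rho)=\inf\{\mathrm{KL}(g\|f^{1-d}):\mathrm{KL}(g\|f^d)\le\rho\}.\tag{2.5}$$
This function is continuous, and it is positive exactly when $\rho<I^{1-d}$. For such $\rho$ the infimum is attained, with equality in the constraint, at $g_\theta\propto(f^0)^{1-\theta}(f^1)^\theta$ for some $\theta\in(0,1)$.

By Lemma A.1(i)–(ii), $e^{-h^d(n,z)}$ lies between the smallest type-II error at level $e^{-z}$ and twice that at level $e^{-z}/2$. Hence (A2) holds, with limit (2.5).

### 2.2. Notations

Fix $A\in\Pi$ and measure time in units of $L$. At time $t>0$, stream $i$ has *full evidence* and *silent evidence*
$$y_i(t)=t\,I_i^{A_i},\qquad s_i(t)=t\,H_i^{A_i}\big(c_{1-A_i}/t\big).$$
Before announcing $A_j$, stream $j$ must rule out every configuration that differs from $A$ in stream $j$. We describe these configurations by the non-empty family
$$\mathcal S_{j,A}=\{A\triangle C:\ C\in\Pi,\ C_j\ne A_j\}.$$
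If the streams in $V$ contribute only their silence, the evidence against $S$ is
$$F(t;S,V)=\sum_{i\in S\setminus V}y_i(t)+\sum_{i\in S\cap V}s_i(t).$$
By (2.4), $F/t$ is non-decreasing in $t$, and $F$ does not increase when $V$ is enlarged.

**Definition 2.1.** A non-empty set $U\subseteq[K]$ is a *deadlock at $t$* if each $j\in U$ has a *witness* $S\in\mathcal S_{j,A}$ with
$$F(t;S,U\setminus\{j\})<c_{A_j}.$$
We set
$$\tau_{k,A}=\sup\{t>0:\ k\text{ belongs to a deadlock at }t\}.\tag{2.6}$$

In words, no member of a deadlock can go first, even when it is given its own data, the silence of the other members, and all the data outside $U$. A deadlock at $t$ is a deadlock at every earlier time, and $0<\tau_{k,A}\le c_{A_k}/I_k^{A_k}$.

A union of deadlocks is a deadlock. The largest one is found by starting from $U=[K]$ and removing streams that have no witness, one at a time, for as long as possible.

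## 3. The proposed sequential multiple testing procedure

### 3.1. Decentralized and centralized benchmarks

For i.i.d. streams, $\Pi=\Pi_{l,u}$ and $i\in A$, Theorems 5.1 and 5.2 of XF give
$$\mathcal L_{i,A}\sim\frac{|\log\alpha|}{I_i^1+\mathcal J_A\mathbf 1\{|A|=l\}},\qquad \mathcal L'_{i,A}\sim\frac{|\log\alpha|}{I_i^1},\qquad\text{where }\mathcal J_A=\min_{j\notin A}I_j^0.\tag{3.1}$$
Analogous formulas hold for noises, and the decentralized formulas hold for every $\Pi$. The decentralized optimum is attained by running Wald's sequential probability ratio test in each stream. The centralized one is attained by comparing each log-likelihood ratio with an order statistic of all of them. Such comparisons are not available in our setup.

### 3.2. The proposed procedure

Fix a threshold $a>0$. Let $U(n)$ be the set of streams that have not announced by time $n$, and let
$$\Pi(n)=\{C\in\Pi:\ C_i=\hat D_i\text{ for all }i\notin U(n)\}$$
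be the configurations that agree with the announcements so far. The public evidence for decision $d$ in stream $k$ is
$$B_k^d(n)=\min_{C\in\Pi(n):\,C_k\ne d}\ \sum_{i\in U(n)\setminus\{k\}}h_i^{1-C_i}(n,a).$$
The proposed procedure $\hat\chi$ stops stream $k$ at
$$\hat T_k=\inf\big\{n\ge1:\ Z_k^d(n)+B_k^d(n-1)\ge a\text{ for some }d\in\{0,1\}\big\},\tag{3.2}$$
and $\hat D_k$ is that $d$, with ties resolved in favor of $1$. Since $B_k^d(n-1)$ is a function of the record, $\hat\chi$ is decision-sharing.

The procedure takes announcements at face value. If they and $\Pi$ determine the state of stream $k$, the corresponding minimum is over the empty set and $k$ announces at the next step. Otherwise each stream runs a repeated significance test, in the sense of Armitage, McPherson and Rowe (1969), whose threshold is lowered by the silence of the others. Using p-values makes a stream speak as early as its error constraint allows, and this is what makes its silence informative.

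### 3.3. A likelihood-ratio procedure

When $\Pi=\{\emptyset,[K]\}$ there is a more obvious candidate, $\bar\chi$, defined recursively in $n$. Stream $k$ computes the log-likelihood ratio of $(X_k(1),\dots,X_k(n),W(n-1))$ under $\mathrm P_{[K]}$ against $\mathrm P_\emptyset$. It stops at the first time $\bar T_k$ at which this statistic leaves $(-a,a)$, and decides by its sign. This is the rule of Karamched et al. (2020), with one exchange of information per observation.

## 4. Analysis

### 4.1. Error control

Let $n^*(a)=\min\{n:\ h_k^0(n,a)\ge a\text{ for all }k\}$. At this sample size, each stream has a fixed-sample test with both error probabilities at most $e^{-a}$.

**Proposition 4.1.** *We have $n^*(a)<\infty$, and $n^*(a)=O(a)$ as $a\to\infty$. Moreover, $\hat T_k\le n^*(a)$ for every $k$, and for every $C\in\Pi$,*
$$\mathrm P_C(\exists k:\hat D_k\ne C_k)\le K2^{K-1}n^*(a)\,e^{-a}.$$

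*Proof.* See Appendix B.

Consequently, $\hat\chi\in\Delta(\alpha,\beta,\Pi)$ for all small $\alpha,\beta$ when
$$a=|\log(\alpha\wedge\beta)|+2\log|\log(\alpha\wedge\beta)|.\tag{4.1}$$

### 4.2. Expected decision times

**Proposition 4.2.** *If $r=1$ and $a\sim L$, then $\mathrm E_A[\hat T_k]\lesssim\tau_{k,A}L$ for every $k\in[K]$ and $A\in\Pi$.*

*Proof.* See Appendix B.

## 5. Asymptotic optimality

The main step is to show that no procedure can break a deadlock. The lemma covers all decision-sharing procedures, including those that encode information in the timing of their decisions or announce against their own data.

**Lemma 5.1.** *Suppose that (2.1) holds, with any $r$. For every $A\in\Pi$, $k\in[K]$ and $0<t<\tau_{k,A}$,*
$$\sup \mathrm P_A(T_k\le tL)\to0,$$
*where the supremum is over the decision-sharing procedures in $\Delta(\alpha,\beta,\Pi)$. In particular, $\tau_{k,A}L\lesssim\mathcal L^\circ_{k,A}$.*

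*Proof.* See Appendix C.

The deadlock $U=\{k\}$ yields the value of the centralized lower bound in Lemma 5.1 of XF. Larger deadlocks account for the cost of not sharing data.

**Theorem 5.1.** *Assume (A1)–(A2) and $|\log\alpha|\sim|\log\beta|$, and select $a$ by (4.1). Then, as $\alpha,\beta\to0$,*
$$\mathrm E_A[\hat T_k]\sim\mathcal L^\circ_{k,A}\sim\tau_{k,A}L,$$
*simultaneously for every $k\in[K]$ and $A\in\Pi$.*

*Proof.* Combine Propositions 4.1 and 4.2 with Lemma 5.1. ∎

### 5.1. Comparison with centralized and decentralized procedures

**Corollary 5.1.** *Let $r=1$. Then*
$$\min_{S\in\mathcal S_{k,A}}\max_{i\in S}I_i^{A_i}\ \le\ \frac1{\tau_{k,A}}\ \le\ \min_{S\in\mathcal S_{k,A}}\max_{i\in S}\,(I_i^0\vee I_i^1).\tag{5.1}$$
*The two bounds coincide if the problem is symmetric, that is, if $I_i^0=I_i^1=I_i$ for all $i$. In that case, for $\Pi=\Pi_{l,u}$, $i\in A$ and $j\notin A$, with $\mathcal I_A=\min_{k\in A}I_k$,*
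$$\mathcal L^\circ_{i,A}\sim\frac{|\log\alpha|}{I_i\vee(\mathcal J_A\mathbf 1\{|A|=l\})},\qquad \mathcal L^\circ_{j,A}\sim\frac{|\log\beta|}{I_j\vee(\mathcal I_A\mathbf 1\{|A|=u\})}.\tag{5.2}$$

*Proof.* See Appendix C.

Thus, in symmetric problems such as Gaussian mean shifts, the sum in (3.1) becomes a maximum. If the streams are also identical, sharing decisions recovers none of the factor two gained by sharing data.

The left side of (5.1) is the rate of pure deduction, in which $S$ is ruled out when its fastest member finishes its own test. Without symmetry, silence can improve on deduction, and the next corollary gives the exact values for $\Pi_{l,u}$. Let
$$\sigma_{i,j}=\sup\{t>0:\ y_i(t)+s_j(t)<1\}.$$

**Corollary 5.2.** *Let $r=1$, $\Pi=\Pi_{l,u}$ and $i\in A\in\Pi$. Then*
$$\tau_{i,A}=\begin{cases}1/I_i^1,&|A|>l,\\[2pt] \max_{j\notin A}\min\{\sigma_{i,j},\,1/I_j^0\},&|A|=l<u,\\[2pt] \max_{j\notin A,\ i'\in A}\min\{\sigma_{i,j},\,\sigma_{i',j},\,\sigma_{j,i'}\},&|A|=l=u.\end{cases}$$
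*The values for noises follow by interchanging the labels $0$ and $1$, which replaces $(A,l,u)$ by $(A^c,K-u,K-l)$.*

*Proof.* See Appendix C.

### 5.2. Comparison with the likelihood-ratio procedure

We now consider identical streams with a common state. Deduction gains nothing here, so any improvement over decentralized procedures is due to silence. For $K=2$, relabeling the hypotheses of one stream turns this class into $\Pi_{1,1}$.

**Theorem 5.2.** *Let $r=1$ and $\Pi=\{\emptyset,[K]\}$, with identical i.i.d. streams. Write $I=I^1$ and $J=I^0$, and suppose that $I>J$. Let $\rho_K$ be the unique solution of*
$$\rho=J+(K-1)H^0(\rho).\tag{5.3}$$

*(i) For every $k$, $\mathcal L^\circ_{k,[K]}\sim L/I$ and $\mathcal L^\circ_{k,\emptyset}\sim L/\rho_K$. Moreover, $J<\rho_K<I$, and $\rho_K\to I$ as $K\to\infty$.*

*(ii) For every $K\ge2$, the procedure $\bar\chi$ with any threshold $a\sim L$ satisfies*
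$$\liminf\frac{\mathrm E_\emptyset[\bar T_k]}{L}>\frac1{\rho_K}\qquad\text{and}\qquad\liminf\frac{\mathrm E_\emptyset[\bar T_k]}{L}\ge\frac2{I+J}.$$

*Proof.* See Appendix D.

With many streams, the hypothesis that is slower to confirm can therefore be accepted almost as fast as the other one. The procedure $\bar\chi$ loses a factor of at least $2\rho_K/(I+J)$, which is close to two when $I/J$ is large and $K$ is large enough. The reason is that silence in favor of $0$ raises its threshold for announcing $1$, which makes further silence less informative. This is a counterpart, for irrevocable decisions, of the groupthink effect of Harel et al. (2021).

**Remark 5.1.** Take exponential observations with mean $1$ under the null and $10$ under the alternative. Under $\mathrm P_\emptyset$, the decentralized rate is $J\approx1.40$. Solving (5.3) numerically gives $\rho_2\approx1.70$, $\rho_{10}\approx2.76$ and $\rho_{100}\approx4.62$, with limit $I\approx6.70$. The rate of $\bar\chi$ never exceeds $4.05$.

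## 6. Generalization to unbalanced error rates

Formula (2.6) gives the optimum for every $r$.

**Theorem 6.1.** *Assume (A1)–(A2) and (2.1). Then $\mathcal L^\circ_{k,A}\sim\tau_{k,A}L$ for every $k\in[K]$ and $A\in\Pi$.*

*Proof.* See Appendix E.

The procedure in the proof depends on $(k,A)$. It delays the other announcements until stream $k$ needs them, because a stream that has announced can convey nothing further. When $r\ne1$, such a conflict between streams can be unavoidable.

**Theorem 6.2.** *Let (2.1) hold with $r\ne1$, and let $0<l\le u<K$. There are i.i.d. Gaussian streams, a set $A\in\Pi_{l,u}$ and two streams $i,j$ such that no family of decision-sharing procedures in $\Delta(\alpha,\beta,\Pi_{l,u})$ satisfies both $\mathrm E_A[T_i]\sim\mathcal L^\circ_{i,A}$ and $\mathrm E_A[T_j]\sim\mathcal L^\circ_{j,A}$.*

*Proof.* See Appendix E.

In contrast, XF show that simultaneous optimality holds for every $r$ among centralized procedures and also among decentralized ones.

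## 7. Conclusion and open problems

We have determined, to first order, how quickly each of several testing problems can be decided when the testers share only their decisions. The optimal time of a stream is the last time at which it belongs to a deadlock. When the two log error rates are asymptotically equal, one procedure attains all these times.

Several questions remain. For $r\ne1$ we have found each optimum separately, but not the set of jointly attainable decision times. We have assumed simple hypotheses, and the value of silence under composite ones is unknown. We have also assumed that every tester sees every announcement. On a sparser network, evidence would have to be relayed by decisions that must themselves be correct.

## Appendix A

This appendix contains two supporting lemmas. We repeatedly use the change-of-measure inequality
$$\mathrm P_k^{1-d}(\Gamma)\ge e^{-x}\,\mathrm P_k^d\big(\Gamma,\ \lambda_k^d(n)\le x\big),\qquad\Gamma\in\mathcal F_k(n).\tag{A.1}$$

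**Lemma A.1.** *The following hold, and (i)–(ii) do not require (A1)–(A2).*

*(i) $Z_k^d(n)\ge\lambda_k^d(n)$, and $\mathrm P_k^{1-d}(Z_k^d(n)\ge z)\le e^{-z}$ for every real $z$.*

*(ii) If $z>0$, $\Gamma\in\mathcal F_k(n)$ and $\mathrm P_k^d(\Gamma)\le e^{-z}/2$, then $\mathrm P_k^{1-d}(\Gamma^c)\ge\frac12e^{-h_k^d(n,z)}$.*

*(iii) The properties (2.4) hold.*

*(iv) If $n\sim tL$, $z\sim c_{1-A_i}L$ and $0<t_1<t<t_2$, then*
$$\frac t{t_1}s_i(t_1)\le\liminf\frac{h_i^{A_i}(n,z)}L\le\limsup\frac{h_i^{A_i}(n,z)}L\le s_i(t_2).$$

*Proof.* We drop the stream index.

(i) Markov's inequality gives $\pi_n^d(x)\le e^{-x}$. The second claim is the validity of a p-value.

(ii) Let $x$ be the observed value of $\lambda=\lambda^{1-d}(n)$, and let $\xi$ be an independent uniform variable on $[0,1]$. The Neyman–Pearson test of $\mathrm P^d$ of size $e^{-z}/2$ rejects when
$$\mathrm P^d(\lambda>x)+\xi\,\mathrm P^d(\lambda=x)\le e^{-z}/2.$$
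The left side is at least $\xi e^{-Z^{1-d}(n)}$. So the test accepts whenever $Z^{1-d}(n)<z$ and $\xi\ge1/2$, and its type-II error is at least $\frac12e^{-h^d(n,z)}$. By the Neyman–Pearson lemma, the same bound holds for the test that rejects on $\Gamma$.

(iii) Monotonicity and non-negativity are inherited from $h^d$. Let $\Gamma=\{Z^{1-d}(n)<\rho n\}$, so that $\mathrm P^d(\Gamma^c)\le e^{-\rho n}$. By (A1) and (A.1) with $x=n(I^d+\epsilon)$, we get $H^d(\rho)\le I^d+\epsilon$ for every $\epsilon>0$. If $I^{1-d}<\rho'<\rho$, then (A.1) with the hypotheses interchanged gives
$$\mathrm P^{1-d}(\Gamma^c)\le e^{(\rho'-\rho)n}+\mathrm P^{1-d}\big(\lambda^{1-d}(n)>\rho'n\big)\to0,$$
so $H^d(\rho)=0$.

(iv) With $c=c_{1-A_i}$, eventually $cn/t_2\le z\le cn/t_1$. Apply the monotonicity of $h$ and (A2). ∎

The next lemma is the rectangle property of communication protocols (Kushilevitz and Nisan, 1997). Fix a decision-sharing procedure and a possible value $w$ of $W(N)$. This value determines the earlier records $w(m)$, $m\le N$.

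Let each stream respond to the fixed record $w$ in place of the actual one. That is, let $T_i^w$ be the first $m\le N$ with $\phi_{i,m}(X_i(1),\dots,X_i(m),w(m-1))\ne*$, or $\infty$ if there is none, and let $D_i^w$ be the value taken. Let $W^w(m)$ be the record formed from these responses, and set
$$\Gamma_i(m)=\{W_i^w(m)=w_i(m)\}.$$
The events $\Gamma_i(m)$ belong to $\mathcal F_i(m)$ and decrease in $m$.

**Lemma A.2.** *For $0\le m\le N$, $\{W(m)=w(m)\}=\bigcap_i\Gamma_i(m)$. If $m<N$, then $W(m+1)=W^w(m+1)$ on this event.*

*Proof.* The identity is trivial for $m=0$. Suppose that it holds for some $m<N$. On that event $W(m)=W^w(m)=w(m)$, so both records are updated by the same maps with the same arguments, and $W(m+1)=W^w(m+1)$. Both sides of the identity for $m+1$ are contained in that event, so they coincide. ∎

## Appendix B

**Proof of Proposition 4.1.** By (A2) and monotonicity, there is a $\rho>0$ with $H_k^0(\rho)>\rho$ for all $k$. For large $a$ and $n=\lceil a/\rho\rceil$,
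$$h_k^0(n,a)\ge h_k^0(n,\rho n)\ge\rho n\ge a.$$
Thus $n^*(a)=O(a)$. Since $n^*$ is non-decreasing, it is always finite.

Let $n=n^*(a)$. Suppose that $Z_k^1(n)<a$ and that the observed value of $\lambda_k^1(n)$ is $x$. Since $Z_k^1(n)$ is a non-decreasing function of $\lambda_k^1(n)$,
$$\mathrm P_k^1\big(\lambda_k^1(n)\le x\big)\le\mathrm P_k^1\big(Z_k^1(n)<a\big)\le e^{-a},$$
which says that $Z_k^0(n)\ge a$. Hence
$$Z_k^0(n^*(a))\vee Z_k^1(n^*(a))\ge a.\tag{B.1}$$
As $B_k^d\ge0$, it follows that $\hat T_k\le n^*(a)$.

Now let $C$ be the true configuration. Suppose that the first wrong announcement is made at time $n$, by stream $k$, and let $V=U(n-1)\setminus\{k\}$. Then $C\in\Pi(n-1)$, and the streams in $V$ were silent at time $n-1$. Therefore
$$Z_k^{1-C_k}(n)\ge a-\sum_{i\in V}h_i^{1-C_i}(n-1,a),\qquad Z_i^{C_i}(n-1)<a\quad\text{for all }i\in V.$$
For fixed $(n,k,V)$ these events concern different streams, so they are independent. By Lemma A.1(i) and (2.3), the product of their $\mathrm P_C$-probabilities is at most $e^{-a}$. There are at most $n^*(a)K2^{K-1}$ triples $(n,k,V)$. ∎

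**Proof of Proposition 4.2.** Fix $\tau_{k,A}<t_1<t$ and $1<\theta<t/t_1$, and let $n=\lceil tL\rceil$. By Lemma A.1(iv), for large $L$,
$$h_i^{A_i}(m,a)\ge\theta s_i(t_1)L\qquad\text{for all }i\text{ and }n\le m\le n+K.$$
Let $G$ be the event that no announcement is wrong and that $\lambda_i^{A_i}(m)\ge\theta y_i(t_1)L$ for all these $i$ and $m$. By (A1) and Proposition 4.1, $\mathrm P_A(G)\to1$.

On $G$, suppose that $k\in U=U(m)$, where $n\le m<n+K$. Then $U$ is not a deadlock at $t_1$, so some $j\in U$ has no witness. Let $C\in\Pi(m)$ with $C_j\ne A_j$. All announcements are correct, so $S=A\triangle C$ is contained in $U$. Hence, for large $L$,
$$Z_j^{A_j}(m+1)+\sum_{i\in U\setminus\{j\}}h_i^{1-C_i}(m,a)\ \ge\ \theta L\,F(t_1;S,U\setminus\{j\})\ \ge\ \theta L\ \ge\ a.$$
By (3.2), stream $j$ announces at time $m+1$. This is also true if no such $C$ exists.

So, from time $n$ on, some stream announces at every step for as long as $k$ is silent. Thus $\hat T_k\le n+K$ on $G$, and
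$$\mathrm E_A[\hat T_k]\le n+K+n^*(a)\mathrm P_A(G^c)=tL+o(L).$$
Let $t\downarrow\tau_{k,A}$. ∎

## Appendix C

**Proof of Lemma 5.1.** Choose $t_2\in(t,\tau_{k,A})$ and a deadlock $U\ni k$ at $t_2$, with witnesses $S_j$, $j\in U$. Write
$$y_i=y_i(t_2),\quad s_i=s_i(t_2),\quad F_j=F(t_2;S_j,U\setminus\{j\}),\quad P_i=\mathrm P_i^{A_i},\quad Q_i=\mathrm P_i^{1-A_i}.$$
Fix $\epsilon>0$ such that $F_j\le c_{A_j}-(K+2)\epsilon$ for all $j\in U$. Let $N=\lfloor tL\rfloor$ and $\eta=L^{-K-1}$. We take $L$ so large that $\eta\ge e^{-\epsilon L}$, $\eta>2(\alpha\vee\beta)$, and $\gamma_d\le e^{-(c_d-\epsilon)L}$ for both $d$. No requirement on $L$ in this proof depends on the procedure or on the record.

*Step 1: typical records.* Let $G_i=\{\lambda_i^{A_i}(N)\le y_iL\}$ and $G=\bigcap_iG_i$. Since $t<t_2$, (A1) gives $\mathrm P_A(G)\to1$. Call $w$ *typical* if $\mathrm P_A(\{W(N)=w\}\cap G)\ge\eta$. There are at most $(2N+1)^K$ records, so
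$$\mathrm P_A\big(W(N)\text{ is not typical}\big)\le\mathrm P_A(G^c)+(2N+1)^K\eta\to0.$$
It therefore suffices to show that no member of $U$ announces in a typical record.

Suppose otherwise, and fix such a record $w$. Let $n\le N$ be the first time at which a member of $U$ announces in $w$, and let $j^*$ be such a member. It announces $A_{j^*}$, because $\eta>\alpha\vee\beta$. By Lemma A.2, $\prod_iP_i(\Gamma_i(N)\cap G_i)\ge\eta$. Together with (A.1), this gives, for all $i$ and $m\le N$,
$$P_i(\Gamma_i(m))\ge e^{-\epsilon L},\qquad Q_i(\Gamma_i(m))\ge e^{-(y_i+\epsilon)L}.\tag{C.1}$$

For $j\in U$ let $R_j^d(m)=\{T_j^w\le m,\ D_j^w=d\}$, and note that $\Gamma_j(m)=\{T_j^w>m\}$ for $m<n$. We claim that, for $j\in U$, $1\le m\le n$ and $C\in\Pi$ with $C_j\ne d$,
$$\mathrm P_j^{C_j}\big(R_j^d(m)\big)\prod_{i\ne j}\mathrm P_i^{C_i}\big(\Gamma_i(m-1)\big)\le\gamma_d.\tag{C.2}$$
Indeed, suppose that all these independent events occur, and let $m'=T_j^w\le m$. Then $\Gamma_i(m'-1)$ occurs for every $i$, including $j$. By Lemma A.2, stream $j$ actually announces $d$ at time $m'$. So (C.2) follows from (2.2).

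*Step 2: announcements that contradict $A$.* Taking $C=A$ and $m=n$ in (C.2) gives
$$P_j\big(R_j^{1-A_j}(n)\big)\le\gamma_{1-A_j}/\eta.$$
Apply Lemma A.1(ii) with sample size $N$ and $z=\log(\eta/(2\gamma_{1-A_j}))\sim c_{1-A_j}L$, and then Lemma A.1(iv). For large $L$ we obtain
$$Q_j\big(R_j^{1-A_j}(n)^c\big)\ge2e^{-(s_j+\epsilon)L},\qquad j\in U.\tag{C.3}$$

*Step 3: announcements that agree with $A$.* We prove by induction on $m=0,\dots,n$ that, for all $j\in U$,
$$Q_j\big(R_j^{A_j}(m)\big)\le e^{-(y_j+2\epsilon)L},\qquad Q_j(T_j^w>m)\ge e^{-(s_j+\epsilon)L}.\tag{C.4}$$
Both bounds are trivial for $m=0$. Assume them for $m-1$, and apply (C.2) with $C=A\triangle S_j$ and $d=A_j$. The factor with index $i\ne j$ is at least

- $e^{-\epsilon L}$ if $i\notin S_j$, by (C.1);
- $e^{-(y_i+\epsilon)L}$ if $i\in S_j\setminus U$, by (C.1);
- $e^{-(s_i+\epsilon)L}$ if $i\in S_j\cap U$, by the induction hypothesis.

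The product is thus at least $\exp\{-(F_j-y_j+(K-1)\epsilon)L\}$, and
$$Q_j\big(R_j^{A_j}(m)\big)\le\exp\{-(c_{A_j}-F_j+y_j-K\epsilon)L\}\le e^{-(y_j+2\epsilon)L}.$$
This is the first bound in (C.4). The second follows from it, from (C.3) and from $s_j\le y_j$, because
$$\{T_j^w>m\}\supseteq R_j^{1-A_j}(n)^c\setminus R_j^{A_j}(m).$$

*Step 4: contradiction.* We have $\Gamma_{j^*}(n)\subseteq R_{j^*}^{A_{j^*}}(n)$. By (C.1), the first event has $Q_{j^*}$-probability at least $e^{-(y_{j^*}+\epsilon)L}$. By (C.4), the second has probability at most $e^{-(y_{j^*}+2\epsilon)L}$. This is impossible.

The bound on $\mathcal L^\circ_{k,A}$ follows from $\mathrm E_A[T_k]\ge tL\,\mathrm P_A(T_k>tL)$. ∎

**Proof of Corollary 5.1.** Let $S\in\mathcal S_{k,A}$ and $1/t>\max_{i\in S}(I_i^0\vee I_i^1)$. By (2.4), $s_i(t)=0$ and $y_i(t)<1$ for all $i\in S$. So $S$ is a deadlock at $t$, with $S$ as the witness of every member. This proves the second inequality in (5.1).

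For the first, let $U\ni k$ be a deadlock at $t$, and let $S$ be a witness of $k$. For $i\in S\setminus U$, this witness gives $y_i(t)<1$. For $i\in S\cap U$, the witness of $i$ gives the same. Hence $1/t>\max_{i\in S}I_i^{A_i}$.

For $\Pi=\Pi_{l,u}$ and $i\in A$, the only inclusion-minimal member of $\mathcal S_{i,A}$ is $\{i\}$ if $|A|>l$. If $|A|=l$, the minimal members are the pairs $\{i,j\}$ with $j\notin A$. Likewise, for $j\notin A$, they are $\{j\}$ if $|A|<u$, and the pairs $\{i,j\}$ with $i\in A$ if $|A|=u$. This gives (5.2). ∎

**Proof of Corollary 5.2.** Witnesses may be taken to be inclusion-minimal, so they are the singletons and pairs just listed. The case $|A|>l$ is then immediate.

In the other cases, let $U$ be the largest deadlock at $t$, and suppose that $i\in U$. The set $U$ contains every witness of each of its members. Indeed, if $S$ is a witness of $j\in U$ and $k\in S\setminus U$, then $F(t;S,U)\le F(t;S,U\setminus\{j\})<1$, and $U\cup\{k\}$ would be a deadlock.

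If $|A|=l<u$, a witness $\{i,j\}\subseteq U$ of $i$ gives $y_i(t)+s_j(t)<1$, and $j\in U$ gives $y_j(t)<1$. Conversely, these two inequalities make $\{i,j\}$ a deadlock.

If $l=u$, let $j$ and $i'$ minimize the silent evidence at $t$ over $U\setminus A$ and $U\cap A$, respectively. The witnesses of $i$, $i'$ and $j$ then give
$$y_i(t)+s_j(t)<1,\qquad y_{i'}(t)+s_j(t)<1,\qquad y_j(t)+s_{i'}(t)<1.$$
Conversely, these inequalities make $\{i,i',j\}$ a deadlock. ∎

## Appendix D

**Proof of Theorem 5.2(i).** For $A=[K]$, both bounds in (5.1) equal $I$. For $A=\emptyset$, the only possible witness is $[K]$. So a deadlock exists if and only if $[K]$ is one, that is, if and only if $1/t>J+(K-1)H^0(1/t)$. The claims follow from Theorem 5.1, because $H^0$ is continuous, non-increasing and positive exactly on $(0,I)$. ∎

For part (ii), let $\lambda=\lambda_1^1$, $P=\mathrm P_1^0$ and $Q=\mathrm P_1^1$. Define recursively, with $b(0)=0$,
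$$\Gamma(n)=\{|\lambda(m)-b(m-1)|<a\ \ \forall m\in[n]\},\qquad b(n)=(K-1)\log\frac{P(\Gamma(n))}{Q(\Gamma(n))}.$$
By Lemma A.2, up to the first announcement the statistic of stream $k$ in $\bar\chi$ is $\lambda_k^1(n)-b(n-1)$. Hence $\mathrm P_\emptyset(\min_k\bar T_k>n)=P(\Gamma(n))^K$.

**Lemma D.1.** *Let $t,s>0$ satisfy $(K-1)s+(Jt\vee s)<1$ and one of the following conditions:*

*(a) $s>t\,\mathrm{KL}(g\|f^1)$ for a density $g$ under which $\lambda(1)$ has a finite mean smaller than $1/t$;*

*(b) $(K-1)s>It-1\ge0$.*

*Then $P(\Gamma(\lfloor ta\rfloor))\to1$ as $a\to\infty$.*

*Proof.* Let $N=\lfloor ta\rfloor$, and set
$$M(n)=\{\lambda(m)<a+b(m-1)\ \ \forall m\in[n]\},\qquad v(n)=-(K-1)\log Q(M(n)).$$
Then $\Gamma(n)\subseteq M(n)$ and $v$ is non-decreasing. Since $Q(\lambda(1)<0)>0$, for every small $\delta>0$ we have $p=Q(\lambda(1)\le-2\kappa)>0$, where $\kappa=-(K-1)\log(1-\delta)$. Fix such a $\delta$. We show by induction that, for large $a$ and all $n\le N$,
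$$Q(M(n))\ge e^{-sa},\qquad Q(\Gamma(n))\ge(1-\delta)Q(M(n)),\qquad P(\Gamma(n))\ge1-\delta.\tag{D.1}$$
This is trivial for $n=0$. Assume it for all $m<n$. Then, for those $m$,
$$|b(m)-v(m)|\le\kappa,\qquad0\le v(m)\le(K-1)sa.\tag{D.2}$$
The requirements on $a$ below do not depend on $n$.

*The first bound under (a).* By (D.2), $M(n)\supseteq\{\max_{m\le N}\lambda(m)<a-\kappa\}$. By the strong law, the latter event has probability tending to one when the observations have density $g$. Changing measure from $g$ to $f^1$ shows that its $Q$-probability is at least $e^{-N(\mathrm{KL}(g\|f^1)+o(1))}\ge e^{-sa}$.

*The first bound under (b).* Fix $x\in(It-1,(K-1)s)$, and let $n_0$ be the largest $m<n$ with $v(m)\le xa$. By (D.2), $M(n)$ contains
$$M(n_0)\cap\{\lambda(n_0+1)-\lambda(n_0)\le-2\kappa\}\cap\Big\{\max_{m\le N}\lambda(m)<(1+x)a-\kappa\Big\}.$$
The second event ensures the constraint at time $n_0+1$, since $b$ can fall by at most $2\kappa$. The third ensures the constraints at times $n_0+2,\dots,n$, and its $Q$-probability tends to one because $It<1+x$.

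All three events are decreasing in the independent increments of $\lambda$. By Harris's inequality (Harris, 1960; Esary, Proschan and Walkup, 1967), the probability of their intersection is at least the product of their probabilities. So, for large $a$,
$$Q(M(n))\ge\tfrac p2\,e^{-xa/(K-1)}\ge e^{-sa}.$$

*The other two bounds.* By (D.2), $M(n)\setminus\Gamma(n)$ is contained in
$$R=\Big\{\min_{m\le N}\lambda(m)\le\kappa-(1-(K-1)s)a\Big\}.$$
The maximal inequality for the $Q$-martingale $e^{-\lambda}$, together with $Ks<1$, gives
$$Q(R)\le e^{\kappa-(1-(K-1)s)a}\le\delta e^{-sa}.$$
This yields the second bound in (D.1). Finally, $P(R)\to0$ by the strong law, because $Jt<1-(K-1)s$. Also $P(M(n)^c)\le e^{\kappa-a}$, by (D.2) and the maximal inequality for the $P$-martingale $e^\lambda$. This yields the third bound. Since $\delta$ can be taken arbitrarily small, the lemma follows. ∎

**Proof of Theorem 5.2(ii).** Whenever Lemma D.1 applies, $\liminf\mathrm E_\emptyset[\bar T_k]/L\ge t$.

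Let $H=H^0(\rho_K)\in(0,J]$, and let $g_\theta$ attain (2.5) at $\rho_K$. The mean of $\lambda(1)$ under $g_\theta$ is
$$\mathrm{KL}(g_\theta\|f^0)-\mathrm{KL}(g_\theta\|f^1)=\rho_K-H<\rho_K.$$
This mean is continuous in $\theta\in(0,1)$, while $\mathrm{KL}(g_\theta\|f^1)$ has derivative $-(1-\theta)\operatorname{Var}_{g_\theta}\lambda(1)<0$. Increasing $\theta$ slightly therefore gives a density $g$ under which the mean is below $\rho_K$ and $\mathrm{KL}(g\|f^1)<H'$, for some $H'<H$.

Since $J+(K-1)H'<\rho_K$, Lemma D.1(a) applies with some $t>1/\rho_K$ and $s=tH'$. This proves the first inequality.

For the second, let $1/I<t<2/(I+J)$, choose $\epsilon>0$ with $(I+J)t+2\epsilon<2$, and set
$$s=\frac{It-1+\epsilon}{K-1}\wedge(Jt+\epsilon).$$
Then $(K-1)s+(Jt\vee s)<1$. Either (b) holds, or (a) holds with $g=f^0$. Let $t\uparrow2/(I+J)$. ∎

## Appendix E

**Proof of Theorem 6.1.** In view of Lemma 5.1, only the upper bound is needed. Fix $\tau_{k,A}<t_1<t$ and $1<\theta<t/t_1$, and let $V_0=[K]$. As long as $k\in V_{p-1}$, the set $V_{p-1}$ is not a deadlock at $t_1$. We can then choose $j_p\in V_{p-1}$ such that, with $V_p=V_{p-1}\setminus\{j_p\}$,
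$$F(t_1;S,V_p)\ge c_{A_{j_p}}\qquad\text{for all }S\in\mathcal S_{j_p,A}.\tag{E.1}$$
This process ends with $j_q=k$ for some $q\le K$.

Let $n=\lceil tL\rceil$, $a_d=\log(3K/\gamma_d)$ and $a=a_0\vee a_1$. Consider the decision-sharing procedure whose only announcements are the following.

1. At time $n$, each stream $i$ with $Z_i^{1-A_i}(n)\ge a_{1-A_i}$ announces $1-A_i$.
2. At time $n+p$, for $p\in[q]$, stream $j=j_p$ announces $A_j$ if nobody announced at time $n$, the streams $j_1,\dots,j_{p-1}$ have all announced, and $\lambda_j^{A_j}(n)\ge\theta y_j(t_1)L$.
3. At time $(n+K+1)\vee n^*(a)$, each remaining stream $i$ announces a $d$ with $Z_i^d(n^*(a))\ge a$. Such a $d$ exists by (B.1).

Let $C\in\Pi$, $j\in[K]$ and $d=1-C_j$. By Lemma A.1(i), each of rules 1 and 3 makes $j$ announce $d$ with $\mathrm P_C$-probability at most $e^{-a_d}$.

Rule 2 can do so only if $j=j_p$ for some $p$ and $S=A\triangle C$ contains $j$. It then requires
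$$\lambda_i^{A_i}(n)\ge\theta y_i(t_1)L\quad\text{for }i\in S\setminus V_p,\qquad Z_i^{1-A_i}(n)<a_{1-A_i}\quad\text{for }i\in S\cap V_p.$$
By independence, (2.3), Lemma A.1(i) and (iv), and (E.1), for large $L$ the $\mathrm P_C$-probability of this is at most
$$e^{-\theta LF(t_1;S,V_p)}\le e^{-\theta c_dL}\le e^{-a_d}.$$
Summing over streams and rules shows that the procedure belongs to $\Delta(\alpha,\beta,\Pi)$.

Under $\mathrm P_A$, with probability tending to one, nobody announces at time $n$ and all the inequalities in rule 2 hold. In that case $T_k=n+q$. Since $T_k=O(L)$ always, $\mathrm E_A[T_k]\le tL+o(L)$. Let $t\downarrow\tau_{k,A}$. ∎

**Proof of Theorem 6.2.** Interchanging the labels $0$ and $1$ if necessary, we may assume that $r>1$. Fix $A$ with $|A|=l$, and fix $i\in A$ and $j\notin A$. Take Gaussian mean shifts with information number $I$ in the streams of $A$ and $I'$ in the others, where $I<(r-1)I'$. Then $t^*=r/(I+I')>1/I'$.

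Every noise $j'$ has $\tau_{j',A}\le1/I'$, so no noise belongs to a deadlock at $t^*$. Every $S\in\mathcal S_{i,A}$ contains $i$ and a noise, whose full evidences at $t^*$ add up to $r$. Hence $i$ belongs to no deadlock at $t^*$ either, and
$$I\tau_{i,A}+I'\tau_{j,A}\le It^*+1<r.\tag{E.2}$$

Now take a decision-sharing procedure in $\Delta(\alpha,\beta,\Pi_{l,u})$ with $\mathrm E_A[T_i+T_j]<\infty$. Let $C=A\triangle\{i,j\}$ and $Y=\lambda_i^1(T_i)+\lambda_j^0(T_j)$. By Lemma A.2, each event $\{T_k=n_k,\ D_k=d_k\text{ for all }k\}$ is an intersection of events in $\mathcal F_k(n_k)$, $k\in[K]$. It follows that $\mathrm P_C(\Gamma)=\mathrm E_A[e^{-Y}\mathbf 1_\Gamma]$ for every event $\Gamma$ determined by the decisions and their times.

Wald's identity, and Jensen's inequality on $\{D_i=1\}$ and on its complement, give
$$I\,\mathrm E_A[T_i]+I'\,\mathrm E_A[T_j]=\mathrm E_A[Y]\ge(1-\beta)|\log\alpha|-\log2\sim rL.$$
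By (E.2) and Theorem 6.1, the two expected decision times cannot both be asymptotically optimal. ∎
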